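# The price of an unknown block length for envelope classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The code that attains the worst-case redundancy of a class depends on the block length. We ask how much extra redundancy one sequential code must incur to serve all lengths up to $N$. Over a finite alphabet this price is bounded. We show that it is unbounded for every nontrivial summable envelope of infinite support. Using Poisson sampling, we derive a formula that determines it to within $O(\ln\ln\ln N)$ under a weak tail condition. The price is $\frac1{2\alpha}\ln N+O(1)$ for the power-law envelope $ci^{-\alpha}$, and asymptotic to $\frac1{2\sqrt\alpha}\sqrt{\ln\ln N}\,\ln\ln\ln N$ for the exponential envelope $ce^{-\alpha i}$. Between the two lies a phase transition, which we locate exactly.**

## I. Introduction

Let $\mathcal P$ be a class of distributions over $\mathbb N=\{1,2,\ldots\}$, and for $x\in\mathbb N^n$ let $\hat P(x)=\sup_{P\in\mathcal P}P^n(x)$. The worst-case redundancy at block length $n$, in nats, is
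$$\hat R(\mathcal P^n)=\inf_Q\sup_{x\in\mathbb N^n}\ln\frac{\hat P(x)}{Q(x)}.$$
It equals $\ln\sum_x\hat P(x)$ and is attained by the normalized maximum likelihood (NML) distribution $\hat Q_n\propto\hat P$ [2].

The distributions $\hat Q_n$ are rarely marginals of one another, so using them requires knowing $n$. A sequential coder that may be stopped at any time up to $N$ must instead fix one distribution $Q$ over $\mathbb N^N$ and code shorter sequences by its marginals. We define the *price of an unknown block length* as
$$\Delta_N\stackrel{\text{def}}{=}\inf_Q\max_{n\le N}\Big[\sup_{x\in\mathbb N^n}\ln\frac{\hat P(x)}{Q(x)}-\hat R(\mathcal P^n)\Big].$$
Equivalently, $e^{\Delta_N}$ is the least mass of a measure on $\mathbb N^N$ whose length-$n$ marginal dominates $\hat Q_n$ for every $n\le N$.

The cap $N$ matters little. If $\Delta_N\to\infty$, give weight $1/(l(l+1))$ to the code for the largest $N$ with $\Delta_N\le l$. This mixture has excess at most $\Delta_n+2\ln(2+\Delta_n)+O(1)$ at every length $n$.

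For all distributions over a fixed finite alphabet, the Krichevsky–Trofimov code [3] gives $\Delta_N=O(1)$, and [4] shows that the excess cannot tend to zero. The one-dimensional exponential families whose optimal strategy ignores the length are classified in [5]. See [6] for a survey.

Acharya, Jafarpour, Orlitsky, and Suresh [1] computed the redundancy of envelope classes by making the length Poisson, and hence uncertain by about $\sqrt n$. We ask what these classes pay when the length is entirely unknown.

## II. Poisson Model

Let $\mathrm{poi}(\lambda,k)=e^{-\lambda}\lambda^k/k!$. The *type* $\tau=(\tau_1,\tau_2,\ldots)$ of a sequence lists the multiplicities of the symbols. Under Poisson sampling these are independent, and [1] reduces envelope classes to the class of Poisson laws with mean at most $\lambda$. Its NML distribution is
$$\nu_\lambda(k)=\frac{\mathrm{poi}(\min(k,\lambda),k)}{S(\lambda)}.$$
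Here $S(\lambda)=2-e^{-\lambda}$ for $\lambda\le1$. For $\lambda\ge1$, Stirling's formula gives $S(\lambda)=\sqrt{2\lambda/\pi}+O(1)$ and $S(\lambda)\le3\sqrt\lambda$ [1].

We compare $\nu_\lambda$ with the Jeffreys mixture. With $U$ uniform on $[0,1]$, let
$$\kappa_\lambda(k)=\mathbb E\,\mathrm{poi}(\lambda U^2,k),\qquad r_\lambda(k)=\frac{\nu_\lambda(k)}{\kappa_\lambda(k)}.$$
To describe the effect of one more sample, we use
$$d_\lambda(k)=(k+1)\frac{\nu_\lambda(k+1)}{\nu_\lambda(k)}-\min(k,\lambda),\qquad v(\lambda)=\min(\lambda^3,\lambda^{-1/2}).$$

### A. Properties of the bounded Poisson class

Below, $\tau\sim\nu_\lambda$, TV is total variation distance, and $C,\delta$ are positive constants that may change from line to line.

**Lemma 1:**

1) $\nu_\lambda$ is stochastically smaller than $\mathrm{poi}(\lambda)$ and has a strictly smaller mean. Also $\mathrm{TV}(\nu_\lambda,\nu_{\lambda'})\le|\lambda-\lambda'|$.
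2) For $\lambda\ge1$, we have $\nu_\lambda(k)\le C/\sqrt{\lambda(k+1)}$ and $\Pr(\tau>\lambda-\lambda^{2/3})\le C\lambda^{-1/3}$, and some coupling has $\mathbb E|\tau/\lambda-U^2|\le C/\sqrt\lambda$.
3) $d_\lambda(k)$ lies in $[0,\min(\lambda,\frac12)]$ and is $1$-Lipschitz in $\lambda$, and $\operatorname{Var}d_\lambda(\tau)\le Cv(\lambda)$.
4) $m(\lambda)\stackrel{\text{def}}{=}\mathbb E(\tau-\lambda)^+$ equals $\mathbb E\,d_\lambda(\tau)$. The function $m(\lambda)/\lambda$ is Lipschitz, with derivative at most $2\min(1,\lambda^{-2})$ in absolute value.

**Lemma 2:**

1) $r_\lambda(k)\le C$ for $k\le\lambda$, and $r_\lambda(k)\ge(2(k-\lambda)+1)/S(\lambda)$ for $k\ge\lambda$.
2) For $s\ge1$,
$$\mathbb E\big(r_\lambda(\tau)^s-1\big)^+\le\begin{cases}C\lambda3^s&\lambda\le3^{-s},\\ \lambda(Cs)^s&\lambda\le1,\\ \lambda^{-1/2}\big(C\sqrt s+Cs/\sqrt\lambda\big)^s&\lambda\ge1.\end{cases}$$
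3) $\delta v(\lambda)\le1-\mathbb E\,r_\lambda(\tau)^{-1/2}\le\mathrm{TV}(\nu_\lambda,\kappa_\lambda)\le C\min(\lambda,\lambda^{-1/2})$.

## III. Related work and new results

**Definition 3:** An *envelope* is a sequence $1\ge f_1\ge f_2\ge\cdots>0$ with $1<F\stackrel{\text{def}}{=}\sum_if_i<\infty$. Its class $\mathcal P_f$ consists of the distributions with $p_i\le f_i$ for all $i$. The envelope is *tame* if $\sum_{j\ge i}f_j\le Ci^Cf_i$ for some $C$ and all $i$.

Envelope classes were introduced in [7]. Their redundancy is $\Theta(n^{1/\alpha})$ for power laws [1] and $\Theta(\ln^2n)$ for exponential envelopes [7], [8]. The sequential codes of [7]–[10] come with multiplicative guarantees on expected redundancy, which are too coarse to determine $\Delta_N$. Yang and Barron [11] code the counts of a finite alphabet with an unknown total by mixing tilted Poisson laws.

A generic bound follows from a standard mixture argument. Using one NML code for each unit increase of the redundancy gives $\Delta_N\le\ln\hat R(\mathcal P^N)+O(1)$. This is about $\frac1\alpha\ln N$ for power laws and $2\ln\ln N$ for exponential envelopes. We know of no better upper bound for these classes, and of no unbounded lower bound.

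Let $\mathbb P_t$ be the law of independent multiplicities $\tau_i\sim\nu_{tf_i}$, and define
$$V(t)=1+\sum_iv(tf_i),\qquad L_t=\prod_ir_{tf_i}(\tau_i),\qquad b_j=\#\{i:2^{-j-1}<f_i\le2^{-j}\}.$$
The function $V(t)$ is a smoothed count of the symbols with $f_i\approx1/t$. Our first result determines the price of every envelope to within $\ln\ln N+O(1)$. From now on, constants may depend on $f$.

**Theorem 4:** For every envelope, $\Delta_N\to\infty$ and
$$\ln\max_{t\le N}\sqrt{V(t)}-O(1)\le\Delta_N\le\ln\int_1^N\sqrt{V(t)}\,\frac{dt}t+O(1).$$
If $b_j/\ln j\to\infty$, the upper bound is tight to within $O(1)$.

Informally, the integral counts the block lengths whose NML codes can be told apart, and the upper bound pays for all of them. For light tails one can do much better. The Jeffreys mixture does not depend on the length, so only the sequences that it codes badly need separate treatment. Our main result says that the best combination of the two methods is optimal.

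**Theorem 5:** For every tame envelope,
$$\Delta_N=\ln\inf_{A\ge1}\Big[A+\int_1^N\sqrt{V(t)}\;\mathbb P_t(L_t>A)\,\frac{dt}t\Big]+O(\ln\ln\ln N).$$

We now evaluate these expressions. In each example $f_i$ is truncated at $1$, and $c$ is large enough that $F>1$.

**Theorem 6:** For $f_i=ci^{-\alpha}$ with $\alpha>1$,
$$\Delta_N=\frac{\ln N}{2\alpha}+O(1).$$
For $f_i=ce^{-\alpha i^\beta}$ with $\alpha>0$ and $0<\beta<1$, we have $\Delta_N=\frac{1+\beta}{2\beta}\ln\ln N+O(1)$.

Letting $\beta\to1$ suggests a price of $\ln\ln N$ for exponential envelopes. The true price is of smaller order.

**Theorem 7:** For $f_i=ce^{-\alpha i}$ with $\alpha>0$,
$$\Delta_N=\frac{1+o(1)}{2\sqrt\alpha}\sqrt{\ln\ln N}\;\ln\ln\ln N.$$

The two regimes meet at envelopes slightly heavier than exponential. Let
$$\Phi(s)=\int_0^\infty\ln\mathbb E_{\nu_\lambda}\big[r_\lambda^s\big]\frac{d\lambda}\lambda,\qquad\alpha^*=\Phi'(0)=\int_0^\infty D(\nu_\lambda\|\kappa_\lambda)\frac{d\lambda}\lambda\in(0,\infty).$$

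**Theorem 8:** For $f_i=ce^{-\alpha i/\ln(i+2)}$ with $\alpha>0$,
$$\lim_{N\to\infty}\frac{\Delta_N}{\ln\ln N}=\min_{s\ge0}\frac{1+\Phi(s)/\alpha}{1+s}.$$
The limit equals $1$ for $\alpha\le\alpha^*$ and is less than $1$ for $\alpha>\alpha^*$.

**Remark** The product law $\mathbb P_t$ comes from [1], and conditioning a tilted Poisson code on the length comes from [11]. Repairing a Jeffreys mixture on exceptional sequences goes back to [12]. Lemma 12 is an optimal-stopping argument, and related bounds for e-processes appear in [13]. The transition in Theorem 8 has the form of the freezing transition of the random energy model [14].

## IV. Proofs

We take $n,t,N$ large, and write $\lambda_i=tf_i$ and $B=\ln\ln N$.

### A. Fixed-length and Poisson sampling

Let $Q_{n,t}$ draw a type from $\mathbb P_t$ conditioned on $\sum\tau_i=n$, and order the symbols uniformly. On $\mathbb N^n$ it is proportional to
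$$W_t(x)=\prod_i\max_{0\le p\le f_i}p^{\tau_i}e^{-tp}.$$
Let $U_i$ be independent copies of $U$. Let $\varphi_i(y)=1/(2\sqrt{f_iy})$, $0<y<f_i$, be the density of $f_iU_i^2$, and let $g$ be the density of $\sum_if_iU_i^2$.

**Lemma 9:** Suppose $t/n\to1$.

1) $n\,\mathbb P_t(\sum\tau_i=n)\to g(1)>0$.
2) The marginals of $Q_{n,t}$ on $(\tau_i)_{i\notin\{1,2,3\}}$ and on $(\tau_i)_{i\notin\{4,5,6\}}$ are at most $C$ times those of $\mathbb P_t$.
3) For large $i_0$ and $n$, each value of $(\tau_i)_{i>i_0}$ with sum at most $\delta n$ has at least half its $\mathbb P_t$-probability under $Q_{n,t}$.

*Proof:* By Stirling's formula and Lemma 1, the functions $t\nu_{tf_i}(\lfloor ty\rfloor)$ converge to $\varphi_i$ in $L^{3/2}$. Young's inequality, on $\mathbb Z$ and on $\mathbb R$, bounds the supremum of a triple convolution by the product of the three $L^{3/2}$ norms. Approximating each $\varphi_i$ by a continuous function of compact support therefore gives
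$$t\,\mathbb P_t(\tau_1+\tau_2+\tau_3=k)=(\varphi_1*\varphi_2*\varphi_3)(k/t)+o(1)$$
uniformly in $k$, and the convolution is continuous with compact support. The same holds for symbols $4,5,6$.

Since $\mathbb E_t\tau_i\le tf_i$, the sum $\sum_{3<i\le i_0}\tau_i/t$ converges in law to $\sum_{i>3}f_iU_i^2$ as $t,i_0\to\infty$, where $i_0=\infty$ is allowed. Hence $g$ is continuous, and $t\,\mathbb P_t(\sum_{i\le i_0}\tau_i=k)=g(k/t)+o(1)$ uniformly in $k$.

Choose $l$ with $\sum_{i\le l}f_i>1>\sum_{i>l}f_i$. Then $\varphi_1*\cdots*\varphi_l$ is positive on $(0,1]$, so $g(1)>0$. All three claims now follow from Bayes' rule. ∎

Let $Z=\sum_iZ_i(\tau_i)$ have centered terms under $\mathbb P_t$. Splitting the sum at $i=3$, and applying Lemma 9(2) and Jensen's inequality to each part, gives
$$\|Z\|_{L^s(Q_{n,t})}\le C\|Z\|_{L^s(\mathbb P_t)},\qquad s\ge1.\tag{1}$$

Define
$$X_t=\sum_i(\tau_i-\lambda_i)^+,\quad D_t=\sum_id_{\lambda_i}(\tau_i),\quad M(t)=\sum_im(\lambda_i),\quad K(t)=\sum_i\min(\lambda_i^2,1).$$
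Both $X_t$ and $D_t$ have $\mathbb P_t$-mean $M(t)$, and we write $\bar X,\bar D$ for the centered variables. By dominated convergence, $M$ and $K$ are $o(t)$. By Lemma 1(4) and Cauchy–Schwarz,
$$|(M(t)/t)'|\le2K(t)/t^2,\qquad K(t)\le\sqrt{FtV(t)}.\tag{2}$$
In particular $M'\to0$, so $t+M(t)=n$ has a unique solution $t_n\sim n$. Let $Q_n=Q_{n,t_n}$.

**Lemma 10:** $\hat Q_n\le(1+C\epsilon_n)Q_n$, where $\epsilon_n=n^{-1/3}+\sum_i\min(f_i,\sqrt{f_i/n})\to0$. Hence $\mathrm{TV}(\hat Q_n,Q_n)\le C\epsilon_n$.

*Proof:* Let $t=t_n$ and $\rho=\hat P/(e^tW_t)\le1$. Then $\hat Q_n=\rho Q_n/\mathbb E_{Q_n}\rho$, so it suffices to show that $\mathbb E_{Q_n}\rho\ge1-C\epsilon_n$. By (1),
$$\mathbb E_{Q_n}\bar X^2\le C\sum_i\lambda_i/S(\lambda_i)\le Cn\epsilon_n.$$
Fix $l$ with $\sum_{i>l}f_i<\frac12$. Outside an event of probability $C\epsilon_n$, we have $|\bar X|\le\sqrt n$ and $\tau_i\le\lambda_i-\lambda_i^{2/3}$ for all $i\le l$.

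The maximizers $q_i=\min(\tau_i/t,f_i)$ in $W_t$ sum to $1-\bar X/t$, so some $a\le l$ then has $\tau_a\ge\delta n$. Adding $\bar X/t$ to $q_a$ yields a member of $\mathcal P_f$. Therefore
$$\rho\ge(1+\bar X/\tau_a)^{\tau_a}e^{-\bar X}\ge1-C\bar X^2/n.\qquad∎$$

**Lemma 11:** Let $Y_n(x)=\sum_aQ_{n+1}(xa)/Q_n(x)$. For $s\ge1$,
$$\|Y_n-1\|_{L^s(Q_n)}\le Cs^2\sqrt{V(t_n)}/n.$$

*Proof:* From the definitions,
$$\sum_a\frac{W_t(xa)}{W_t(x)}=\frac{n+D_t-X_t}t,\qquad\frac{\partial}{\partial t}\ln W_t(x)=\frac{X_t-n}t.\tag{3}$$
Both $X_t$ and $D_t$ are $O(n)$ and $F$-Lipschitz in $t$. By (2), $\omega=n\ln(t_{n+1}/t_n)=1+O(K(t_n)/n)$. Hence, with everything evaluated at $t_n$, $Y_n$ is a constant multiple of
$$\Big(1+\frac{\bar D-\bar X}n\Big)e^{\omega\bar X/n}+O\Big(\frac1n\Big)=1+O\Big(\frac{1+|\bar D|}n+\frac{K|\bar X|+\bar X^2}{n^2}\Big).\tag{4}$$

By (1), Lemma 1(3) and Bernstein's inequality, $\|\bar D\|_s\le Cs\sqrt V$. For $Z=(\tau_i-\lambda_i)^+$, Poisson domination gives $\mathbb EZ^2e^{Z/\sqrt n}\le C\lambda_i$. Thus $\mathbb E_{t_n}e^{\pm\bar X/\sqrt n}\le C$, and $\|\bar X\|_s\le Cs\sqrt n$ by (1). With (2), the error term in (4) has $L^s$ norm at most $Cs^2\sqrt V/n$. Since $\mathbb E_{Q_n}Y_n=1$, the constant multiple is $1+O(\sqrt V/n)$. ∎

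**Lemma 12:**

1) Fix a large $n_0$. For every distribution $J$ on $\mathbb N^N$ and every $A\ge0$,
$$e^{\Delta_N}\le n_0+2\Big(1+A+\sum_{n=n_0}^{N-1}\mathbb E_{Q_n}\big[|Y_n-1|\,;\,Q_n>AJ\big]\Big).$$
2) If $n_1<n_2<\cdots\le N$ and each event $E_l$ depends only on $x_1^{n_l}$, then
$$e^{\Delta_N}\ge\sum_l\hat Q_{n_l}\Big(E_l\setminus\bigcup_{m<l}E_m\Big).$$

*Proof:* For $x\in\mathbb N^n$, let $H_n(x)=(Q_n(x)-AJ(x))^+$ and $e(x)=Q_n(x)|Y_n(x)-1|\mathbf 1\{H_n(x)>0\}$. Then
$$H_n(x)\le e(x)+\sum_aH_{n+1}(xa).$$
Start with the measure $AJ+H_N$. For each $x$ of length in $[n_0,N)$, add mass $e(x)$ at $x11\cdots1$. Iterating the inequality shows that the marginals of the result dominate $Q_n\ge\hat Q_n/2$ for $n_0\le n\le N$. Double this measure and add the distributions $\hat Q_n$, $n<n_0$, padded with ones.

The second part holds because the events in the sum are disjoint. ∎

We call the $n_l$ *checkpoints* and the $E_l$ *alarms*.

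### B. Proof of Theorem 4

Lemmas 11 and 12(1), with $s=1$ and $A=0$, give the upper bound. We prove $\Delta_N\to\infty$ at the end of Section IV-C. For the lower bounds, we estimate the block length from the frequency of rare symbols.

Let $\mu(\lambda)=\mathbb E_{\nu_\lambda}\tau/\lambda$. On $(0,1]$, $\mu(\lambda)=1/(2-e^{-\lambda})$ and $\mu'\le-\delta$. By Lemma 1, $\mu$ is continuous, is less than $1$, and tends to $\frac13$ at infinity. We can therefore fix a power of two $\eta\le\frac14$ such that
$$\mu(\lambda')\le\mu(\lambda)\quad\text{whenever }\lambda\le4\eta\text{ and }\lambda'\ge\lambda.\tag{5}$$
Let $u$ be a large power of two, and let $G$ be a set of symbols with $a_i=uf_i\le\eta$. Define
$$\sigma^2=\sum_Ga_i^3,\qquad T(x_1^m)=\frac um\sum_Ga_i\tau_i(x_1^m),\qquad h(n)=\frac{t_n}n\sum_Ga_i^2\mu(t_nf_i).$$

*Concentration.* For $u\le m\le\min(n,2u)$ and $0\le z\le\sigma$, we claim that
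$$Q_n\big(|T(x_1^m)-h(n)|\ge z\sigma\big)\le Ce^{-\delta z^2}.\tag{6}$$
Given the type $\tau$ of $x_1^n$, the prefix is a sample without replacement. Sampling with replacement can only increase the mean of a convex function of the sum [15, Theorem 4]. So for $|s|\le1$, the conditional mean of $e^{smT/u}$ is at most $\exp(\sum_G\theta_i\tau_i)$, where $\theta_i=\frac mn(e^{sa_i}-1)$.

Since $\frac mnt_nf_i\le2a_i$, Poisson domination gives
$$\ln\mathbb E_{t_n}e^{\theta_i\tau_i}\le\theta_i\mathbb E\tau_i+\theta_i^2\,\mathbb E\tau_i^2e^{|\theta_i|\tau_i}\le\frac mnsa_i\mathbb E\tau_i+Cs^2a_i^3.$$
Lemma 9(2) and Chernoff's bound now give (6).

*Separation.* Suppose that, as $u\to\infty$,
$$K(u)\sum_Ga_i^2=o(u\sigma^2).\tag{7}$$
As a function of $t=t_n\le4u$, the sum in $h$ has derivative at most $-\delta\sigma^2/u$. By (2) and (7), the factor $t_n/n=(1+M/t)^{-1}$ contributes $o(\sigma^2/u)$ to the derivative of $h$. Hence, for some $\delta_0\in(0,1]$,
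$$h(m)-h(n)\ge\delta_0\sigma^2(n-m)/u,\qquad u\le m\le n\le4u.\tag{8}$$

Let $R$ be a large constant and suppose $\sigma\ge R$. Place checkpoints in $[u,2u]$ with spacing $\lceil Ru/\sigma\rceil$. Since $\sigma^2\le Fu$, there are at least $\sigma/(2R)$ of them. Raise an alarm at $m$ if $|T(x_1^m)-h(m)|\le\delta_0R\sigma/3$. By (6) and (8), for each checkpoint $n$ the first alarm occurs at $n$ with $Q_n$-probability at least
$$1-C\sum_{l\ge1}e^{-\delta R^2l^2}\ge\tfrac78.$$
Lemmas 10 and 12(2) give $e^{\Delta_N}\ge\delta\sigma$.

*One scale.* Take $G=\{i:uf_i\le\eta\}$, with $u\le N/2$ the integer power of two that maximizes $\sigma$. Grouping the symbols dyadically shows that $V(t)\le1+C\sigma^2$ for all $t\le N$.

If $\sigma$ stays bounded, the lower bound follows from $\Delta_N\ge0$. Otherwise $u\to\infty$. Then (7) holds, since $K(u)\le C\sigma\sqrt u$ by (2) and
$$\sum_Ga_i^2\le\sigma\Big(\sum_Ga_i\Big)^{1/2}=o(\sigma\sqrt u).$$
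This proves the lower bound.

*Many scales.* Take $u=\eta2^j$, and let $G$ consist of the $b_j$ symbols with $\eta/2<a_i\le\eta$. Both $\sigma^2$ and $\sum_Ga_i^2$ are of order $b_j$, so (7) holds.

For $n\ge4u$, (5) gives $h(n)\le h(4u)+o(\sigma^2)$. By (8), $h(m)-h(n)\ge\delta_0\sigma^2$ for $u\le m\le2u$. By (6), some alarm of this scale occurs with $Q_n$-probability at most $Ce^{-\delta b_j}$.

Call $j$ *dense* if $b_j\ge C_0\ln(j+2)$, with $C_0$ large enough to make these probabilities summable. Use the checkpoints of all large dense $j$ of one parity together. Each is the first alarm with probability at least $\frac12$ under its own NML law. Choosing the better parity gives
$$e^{\Delta_N}\ge\delta\sum_{\text{dense }j\le\log_2N}\sqrt{b_j}.\tag{9}$$

For $t\le N$,
$$\sqrt{V(t)}\le1+C\sum_{j\le\log_2N}\sqrt{b_j\,v(t2^{-j})}+(t/N)^{3/2}\sqrt{V(N)}.\tag{10}$$
Both $\sum_j\sqrt{v(t2^{-j})}$ and $\int\sqrt{v(\lambda)}\,d\lambda/\lambda$ are bounded. So the terms with $j$ not dense total $O(\sqrt B)$. By (9) and the one-scale bound, the dense terms and the last term have $dt/t$-integral at most $Ce^{\Delta_N}$. Thus every envelope satisfies
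$$I_1\stackrel{\text{def}}{=}\int_1^N\sqrt{V(t)}\,\mathbf 1\{V(t)\ge B^2\}\frac{dt}t\le Ce^{\Delta_N}.\tag{11}$$
If $b_j/\ln j\to\infty$, all large $j$ are dense. Then (9) also gives $e^{\Delta_N}\ge\delta\ln N$, and integrating (10) shows that the upper bound is tight. ∎

### C. Proof of Theorem 5

Let
$$I(A)=\int_1^N\mathbb P_t(L_t>A)\frac{dt}t,\qquad I_2=\inf_{A\ge1}[A+I(A)]\le1+\ln N.$$
We show that both $e^{\Delta_N}$ and the infimum in the theorem are within a factor $B^{O(1)}$ of $I_1+I_2$.

The infimum lies between $I_2$ and $I_1+BI_2$. To see that it is at least $I_1/4$, let $A<I_1$. By Lemma 2(3),
$$\mathbb P_t(L_t\le A)\le\sqrt A\,e^{-\delta(V(t)-1)}\le\tfrac12$$
whenever $V(t)\ge v_0\stackrel{\text{def}}{=}C\ln(2I_1)$. Values of $t$ with $B^2\le V(t)<v_0$ exist only if $I_1\ge e^{\delta B^2}$. In that case they contribute at most $\sqrt{v_0}\ln N\le I_1/2$ to $I_1$. This settles the infimum.

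If $I_1\ge\ln N$, then (11) and the upper bound of Theorem 4 give $\delta I_1\le e^{\Delta_N}\le CBI_1$, and we are done.

So assume $I_1<\ln N$. Doubling $t$ changes $V$ by a factor of at most $8$, so $V(t)\le C\ln^2N$ for $t\le N$. Hence only $O(\ln^3N)$ symbols have $Nf_i\ge1$, and tameness gives
$$\sum_i\min(tf_i,1)\le e^{O(B)},\qquad t\le N.\tag{12}$$
Call a quantity *negligible* if it is $O(e^{-\delta B^2})$. For $e^{B^3}\le n\le N$, (12) shows that $n-t_n\le e^{O(B)}$ and that $\epsilon_n$ is negligible.

*Upper bound.* Let $J$ be the mixture of i.i.d. laws under the prior $(f_iU_i^2)_i$ conditioned to sum to $1$. Explicitly, for any symbol $a$, draw $p_i=f_iU_i^2$ for $i\ne a$, set $p_a=1-\sum_{i\ne a}p_i$, and weight by $\varphi_a(p_a)/g(1)$. By a change of variables, this prior does not depend on $a$.

Fix $e^{B^3}\le n<N$ and any $t\in[t_n,t_{n+1}]$. By (3), $Q_n$ and $Q_{n,t}$ agree pointwise up to a constant factor. Call symbol $i$ *large* if $\lambda_i>n^{1/3}$. By (12), there are $e^{O(B)}$ large symbols, and the others have $\sum\lambda_i\le n^{1/3}e^{O(B)}$.

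Call $x$ *good* if $\tau_i\le\lambda_i-\lambda_i^{2/3}$ for all large $i$, and the other symbols appear at most $\sqrt n$ times in total. By Lemmas 1 and 9(2), $x$ is good except with negligible probability. As in Lemma 10, a good $x$ has a symbol $a$ with $\tau_a\ge\delta n$.

Let $\gamma_i$ be independent, with densities $\psi_i(y)\propto y^{\tau_i-1/2}e^{-y}$ on $(0,\lambda_i)$. Integrating $\prod_i\mathrm{poi}(tp_i,\tau_i)$ against the prior gives
$$\mathrm{poi}(t,n)\frac{n!}{\prod_i\tau_i!}J(x)=\frac t{g(1)}\prod_i\kappa_{\lambda_i}(\tau_i)\cdot\mathbb E\,\psi_a\Big(t-\sum_{i\ne a}\gamma_i\Big).$$

For good $x$, Chebyshev's inequality shows that the $\gamma_i$ of the large symbols are jointly within negligible TV of independent $\mathrm{Gamma}(\tau_i+\frac12)$ variables. The remaining $\gamma_i$ sum to at most $\sqrt n$. So with probability at least $\frac12$, the argument of $\psi_a$ is within $C\sqrt n$ of $\tau_a$, where $\psi_a\ge\delta/\sqrt n$. Since $\mathrm{poi}(t,n)\le1/\sqrt n$, Lemma 9(1) gives
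$$Q_n(x)\le CL_tJ(x)\qquad\text{for good }x.$$

On good sequences the first three factors of $L_t$ are bounded. Under $\mathbb P_t$ their product is independent of the other factors. Being a likelihood ratio, it exceeds $\frac12$ with probability at least $\frac12$. By Lemma 9(2), for a large constant $C_1$,
$$Q_n(Q_n>C_1AJ)\le C\,\mathbb P_t(L_t>A)+\text{negligible}.$$

Apply Lemma 12(1) with $C_1A$. By Lemma 11, the terms with $n<e^{B^3}$ or $V(t_n)\ge2B^2$ total at most $C(B^4+I_1)$. For each other term, use Hölder's inequality, Lemma 11 with $s=B$, and $p^{1-1/B}\le e(p+e^{-B})$. The term is at most
$$\frac{CB^3}n\big(\mathbb P_t(L_t>A)+e^{-B}\big).$$
Averaging over $t\in[t_n,t_{n+1}]$ and summing gives $e^{\Delta_N}\le CB^4(I_1+I_2)$.

*Lower bound.* In view of (11), it remains to show that $I_2\le CB^3e^{\Delta_N}$. We may assume $I_2\ge2$. Take $A=I_2/2$, so that $I(A)\ge A$.

Let $s_1<s_2<\cdots$ be the points of a geometric progression of ratio $e^{3B^2}$ that lie in $[e^{B^3},Ne^{-B^2}]$. By averaging over its offset, we can ensure that
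$$\sum_l\mathbb P_{s_l}(L_{s_l}>A)\ge\frac{A-2B^3}{3B^2}.$$
Let $n_l=\lceil s_l\rceil$ and $G_l=\{i:|\ln(s_lf_i)|\le B^2\}$. These sets are disjoint. Let $E_l$ be the event
$$\prod_{i\in G_l}r_{s_lf_i}\big(\tau_i(x_1^{n_l})\big)>A/2,$$
and let $\pi_l$ be its probability when the multiplicities have law $\mathbb P_{s_l}$.

By Lemma 2(3) and (12), the omitted factors of $L_{s_l}$ form the likelihood ratio of two laws at negligible TV. Their product therefore exceeds $2$ with negligible probability, and $\pi_l\ge\mathbb P_{s_l}(L_{s_l}>A)$ up to a negligible error.

We claim that, up to negligible errors,
$$\hat Q_{n_l}(E_l)\ge\pi_l/2,\qquad\hat Q_{n_l}(E_m\cap E_l)\le C_2\pi_m\pi_l/A\quad(m<l).\tag{13}$$
By Lemma 10 we may work with $Q_{n_l}$. Put $t=t_{n_l}$.

The first inequality follows from Lemma 9(3). Its condition fails with $\mathbb P_t$-probability at most $C\sum_{i\ge\min G_l}f_i$, and replacing $t$ by $s_l$ costs $|t-s_l|\sum_{G_l}f_i$. Both errors are negligible by (12).

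For the second, generate the order of the sequence by sorting independent uniform marks, and let $y=n_m/n_l$. The number of marks below $y$ is independent of the sequence, and differs from $n_m$ by at most $\sqrt{n_m}$ on average. So, except with probability $C\sqrt{n_m}\sum_{G_m}f_i$, the prefix multiplicities in $G_m$ equal the numbers of their marks below $y$. Given the type, these are independent $\mathrm{Bin}(\tau_i,y)$ variables.

By Lemma 9(2) we may now pass to $\mathbb P_t$, under which all coordinates are independent. For $i\in G_m$, Poisson approximation of the binomial and the coupling in Lemma 1(2) put the law of $\mathrm{Bin}(\tau_i,y)$ within TV
$$y^2tf_i+Cy\sqrt{tf_i}+|yt-s_m|f_i$$
of $\kappa_{s_mf_i}$. All these errors, summed over $G_m$, are negligible. Under the product of the $\kappa_{s_mf_i}$, the event $E_m$ has probability at most $2\pi_m/A$. This proves (13).

Keep the checkpoints $l$ with $\sum_{m<l}\pi_m\le A/(4C_2)$. There are at most $\ln N$ of them, so the negligible errors total $o(1)$. By (13) and Lemma 12(2),
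$$e^{\Delta_N}\ge\frac14\min\Big(\sum_l\pi_l,\frac A{4C_2}\Big)-o(1).$$
Since $e^{\Delta_N}\ge1$, this gives $I_2\le CB^3e^{\Delta_N}$. ∎

*Unboundedness in Theorem 4.* Let $f$ be any envelope. Fix $k$ and a number $l_0$ of checkpoints. Take $G_l=\{i_l\}$ and $s_l=1/f_{i_l}$, where $s_1$ and all ratios $s_{l+1}/s_l$ tend to infinity. Let $E_l$ be the event that $i_l$ appears exactly $k$ times in $x_1^{n_l}$.

Every error listed in the proof of (13) now tends to zero. Therefore
$$\hat Q_{n_l}(E_l)\ge\nu_1(k)/2-o(1),\qquad\hat Q_{n_l}(E_m\cap E_l)\le C\kappa_1(k)\nu_1(k)+o(1).$$
Choosing $l_0=\lceil1/(4C\kappa_1(k))\rceil$ gives $\sup_Ne^{\Delta_N}\ge\delta r_1(k)$. This is unbounded in $k$ by Lemma 2(1), and $\Delta_N$ is nondecreasing. ∎

### D. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The ratio $\nu_\lambda(k)/\mathrm{poi}(\lambda,k)$ is nonincreasing and nonconstant, which gives the domination. For $\lambda\ge1$, Stirling's formula gives the pointwise bound and
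$$\Pr(\tau\le\lambda y)=\sqrt y+O(\lambda^{-1/2}),\qquad0\le y\le1.$$
Together with $\mathbb E(\tau-\lambda)^+\le\sqrt\lambda$, this proves part 2.

For $k\ge\lambda$ we have $d_\lambda(k)=0$. For $k<\lambda$, differentiating $y^{k+1}e^{-y}$ shows that
$$d_\lambda(k)=\int_0^{\min(1,\lambda-k)}(1-u)(1+u/k)^ke^{-u}\,du,$$
with $(1+u/k)^k=1$ when $k=0$. The factor $(1+u/k)^ke^{-u}$ lies in $[1-C/(k+1),1]$. This gives the range and the Lipschitz bound.

For $\lambda\le1$, the variance is at most $\lambda^2\Pr(\tau\ge1)\le\lambda^3$. For $\lambda\ge1$, it is at most
$$\mathbb E(d_\lambda-\tfrac12)^2\le C\,\mathbb E(\tau+1)^{-2}+\Pr(\tau>\lambda-1)\le C/\sqrt\lambda.$$

Shifting the summation index gives $\mathbb Ed_\lambda=\mathbb E\tau-\mathbb E\min(\tau,\lambda)=m(\lambda)$. Differentiation gives $m/\lambda=S'/S$ and $\lambda\,\partial_\lambda\ln\nu_\lambda(k)=(k-\lambda)^+-m$. The latter yields the TV bound, since $m\le\lambda$.

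Finally, $S'(\lambda)=\mathrm{poi}(\lambda,\lfloor\lambda\rfloor)$ is continuous, and both $|S''|/S'$ and $S'/S$ are at most $\min(1,1/\lambda)$. This proves part 4. ∎

*Proof of Lemma 2:* For $k\ge\lambda$, the inequality $1-u^2\le-2\ln u$ gives
$$\frac{\kappa_\lambda(k)}{\mathrm{poi}(\lambda,k)}=\int_0^1u^{2k}e^{\lambda(1-u^2)}du\le\frac1{2(k-\lambda)+1}.$$

For $\lambda\le1$, the same integral shows that $r_\lambda(0)\le e^\lambda$ and that $r_\lambda(k)\le2k+1$ for $k\ge1$. The expectation in part 2 is then at most
$$e^{\lambda s}-1+\sum_{k\ge1}\frac{\lambda^k(2k+1)^s}{k!}.$$
The bounds $2k+1\le3^k$ and $(2k+1)^s\le s^se^{2k+1}$ give the first two cases.

Now let $\lambda\ge1$. For $k\le\lambda$ and $\gamma\sim\mathrm{Gamma}(k+\frac12)$,
$$r_\lambda(k)=\frac{\sqrt{2\lambda/\pi}}{S(\lambda)}\cdot\frac{\sqrt{2\pi}\,k^ke^{-k}}{\Gamma(k+\frac12)}\cdot\frac1{\Pr(\gamma\le\lambda)}.$$
Here $\Pr(\gamma\le\lambda)\ge\delta$. By Stirling's formula and Chebyshev's inequality,
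$$r_\lambda(k)\le1+\frac C{\sqrt\lambda}+\frac C{k+1}+\frac{C\lambda}{\lambda+(\lambda-k)^2}.$$
This completes part 1. By Lemma 1(2), these values of $k$ contribute at most $C^s/\sqrt\lambda$ to the expectation.

For $k=\lambda+z\sqrt\lambda$ with $z>0$, we have $\mathrm{poi}(y,k)\ge\mathrm{poi}(\lambda,k)/e$ whenever $0\le\lambda-y\le\sqrt\lambda/(2+2z)$. Hence $r_\lambda(k)\le C(1+z)$. A standardized $\mathrm{poi}(\lambda)$ variable has $L^s$ norm at most $C(\sqrt s+s/\sqrt\lambda)$, and the third case follows.

For part 3, use $\mathrm{TV}\le\mathbb E(r_\lambda-1)^+$ and
$$1-\mathbb Er_\lambda^{-1/2}=\tfrac12\sum_k\big(\sqrt{\nu_\lambda(k)}-\sqrt{\kappa_\lambda(k)}\big)^2\le\mathrm{TV}.$$
By part 1, $r_\lambda\ge2$ on $\{k\ge3\}$ if $\lambda\le1$, and on $\{k\ge\lambda+3\sqrt\lambda\}$ if $\lambda\ge1$. These sets have $\nu_\lambda$-mass at least $\delta v(\lambda)$. ∎

### E. Power-law: Proof of Theorem 6

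For the power law, $b_j=\Theta(2^{j/\alpha})$ and $V(t)=\Theta(t^{1/\alpha})$, so the two bounds of Theorem 4 agree to within $O(1)$.

For the second envelope, $b_j=\Theta(j^{1/\beta-1})$ and $V(t)=\Theta((\ln t)^{1/\beta-1})$. The upper bound of Theorem 4 is therefore tight, and its integral is $\Theta((\ln N)^{(1+\beta)/(2\beta)})$. ∎

### F. Exponential class: Proof of Theorem 7

The envelopes of Theorems 7 and 8 are tame and have $V(t)=O(B)$ for $t\le N$. By Theorem 5, $\Delta_N=\ln I_2+O(\ln B)$. For all $A\ge1$ and $s\ge0$, the monotonicity of $I$ and Markov's inequality give
$$\min(A,I(A))\le I_2\le A+e^BA^{-s}\sup_{t\le N}\mathbb E_tL_t^s.\tag{14}$$

For the upper bound, let $s\to\infty$ and apply Lemma 2(2) to each term of $\ln\mathbb E_tL_t^s$. Symbols with $\lambda_i\le3^{-s}$ contribute $O(1)$ in total. The $O(s)$ symbols with $3^{-s}<\lambda_i<s$ contribute $O(s\ln s)$ each. The rest contribute at most
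$$\sum_{l\ge0}\ln\big(1+e^{-\alpha l/2}(Cs)^{s/2}\big)=(1+o(1))\frac{(s\ln s)^2}{4\alpha}.$$
Choose $s$ with $s\ln s=2\sqrt{\alpha B}$. The last term of (14) is then at most $1$ for some $A$ with
$$\ln A=(2+o(1))B/s=(\tfrac12+o(1))\sqrt{B/\alpha}\,\ln B.$$

For the lower bound, fix $\epsilon\in(0,1)$, and let $m=\lfloor2(1-\epsilon)\sqrt{B/\alpha}\rfloor$ and $z=\sqrt m/\ln m$. For $t\in[\sqrt N,N]$, take the last $m$ symbols with $\lambda_i\ge m$. The $l$th from the end has $\lambda_i\le me^{\alpha l}$.

By Stirling's formula, each of them satisfies $\tau_i\ge\lambda_i+z\sqrt{\lambda_i}$ with probability at least $e^{-O(z^2)}/\sqrt{\lambda_i}$. All $m$ do so with probability at least $e^{-(1+o(1))\alpha m^2/4}$, and then each contributes a factor of at least $2z/3$ to $L_t$. Independently, the product of the other factors exceeds $\frac12$ with probability at least $\frac12$.

Hence $A=\frac12(2z/3)^m$ satisfies
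$$I(A)\ge e^{B-(1-\epsilon)^2B-o(B)}\ge A.$$
Since $\ln A\sim\frac{1-\epsilon}2\sqrt{B/\alpha}\,\ln B$, (14) completes the proof. ∎

### G. Phase transition: Proof of Theorem 8

The function $\phi_s(\lambda)=\ln\mathbb E_{\nu_\lambda}r_\lambda^s$ is continuous in $\lambda$, and convex and differentiable in $s>-\frac12$. By Lemma 2, $|\phi_s(\lambda)|\le C_s\min(\lambda,\lambda^{-1/2})$. So $\Phi$ is finite, convex and differentiable for $s>-\frac12$, and can be differentiated under the integral.

Since $r_\lambda$ is unbounded, $\Phi(s)/s\to\infty$. The minimum $\theta$ in the theorem is therefore attained at some $s_*\ge0$. There $\Phi'(s_*)/\alpha\ge\theta$, with equality if $s_*>0$. By convexity and $\Phi(0)=0$, we have $\theta=1$ exactly when $\alpha\le\Phi'(0)$.

On bounded intervals, the points $\ln(tf_i)$ have spacing asymptotic to $\alpha/\ln\ln t$. The unit interval around any $y$ contains $O(\ln(\ln t+|y|))$ of them. By dominated convergence of Riemann sums,
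$$\frac{\ln\mathbb E_tL_t^s}{\ln\ln t}\to\frac{\Phi(s)}\alpha.\tag{15}$$
Taking $s=s_*$ and $A=e^{\theta B}$ in (14) gives $\ln I_2\le(\theta+o(1))B$.

Conversely, let $t\in[\sqrt N,N]$ and tilt $\mathbb P_t$ by $L_t^{s_*}$. By Chernoff's bound and (15) near $s_*$, the ratio $(\ln L_t)/B$ tends to $\Phi'(s_*)/\alpha$ in probability under the tilted law. Undoing the tilt gives, for every $\epsilon>0$,
$$\mathbb P_t\big(L_t>e^{(\theta-\epsilon)B}\big)\ge e^{(\Phi(s_*)/\alpha-s_*\theta-o(1))B}=e^{(\theta-1-o(1))B}.$$
Hence $I(e^{(\theta-\epsilon)B})\ge e^{(\theta-o(1))B}$, and (14) gives the matching lower bound. ∎
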